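# The distance travelled by the weights of a deep network estimates its $L_2$ error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression by linear combinations of $K$ small deep networks with logistic activation function, where all weights are learned by gradient descent. Kohler and Krzyżak (2025) choose the stepsize and the number of steps by a rule which monitors the distance of the weights from their initial values. We ask what this distance measures.

For large initial input weights, and once the variance dominates the bias, the $L_2$ error is asymptotically equal to the squared distance per unit of training time, multiplied by an explicit constant which depends only on the dimension. This yields an estimate of the error and an asymptotically optimal choice of the number of steps. Neither needs test data or a variance estimate, and the noise may be heteroscedastic.

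We also determine what the original rule selects. For fixed data and large $K$ on its grid it selects exactly $K/2$ steps. For growing sample size, with the parameters for which its rate of convergence was proven, it runs to its upper limit of more than $K^3$ steps.

## 1 Introduction

### 1.1 Scope of this paper

Many analyses of over-parametrized networks show at some point that the weights stay near their initial values. Kohler and Krzyżak (2025) turned this device into an algorithm. They halve the stepsize until three conditions hold, one of which requires the squared distance from the initial weights to be at most a constant times $(\log n)/n$.

Their proof only needs this distance to be small. We ask whether its value has a statistical meaning, and what the answer implies for their rule.

### 1.2 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. We write
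$$m(x)=\mathbf E\{Y\mid X=x\},\qquad \varepsilon=Y-m(X),\qquad v(x)=\mathbf E\{\varepsilon^2\mid X=x\}.$$
A network $f_{\mathbf w}$ is fitted to the sample by gradient descent with stepsize $\lambda$. After $t$ steps its $L_2$ error is
$$\mathcal E(t)=\int|f_{\mathbf w^{(t)}}(x)-m(x)|^2\,\mathbf P_X(dx).$$
This error cannot be observed. Even the mean squared error on test data estimates only $\mathcal E(t)+\mathbf E\varepsilon^2$, where the unknown second term dominates.

### 1.3 Main results

Set $\gamma=d/(d+1)$. We show in Theorem 1 that, for large initial input weights and a wide range of $t$,
$$\mathcal E(t)=(1+o_{\mathbf P}(1))\cdot c_d\cdot\frac{\|\mathbf w^{(t)}-\mathbf w^{(0)}\|^2}{\lambda t},\qquad c_d=\frac{(1+\gamma)(2-2^\gamma)}{4(2^\gamma-1)}.\tag{1}$$
The constant does not depend on the depth or width of the networks, the scales of the initialization, the design density, the regression function or the variance function. For $d=1$ it equals $3\sqrt2/8$.

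In Theorem 2 we use the distance to calibrate a penalty for the training loss. The resulting number of steps is asymptotically as good as the best one, with leading constant one. It is computed from the training losses and one norm.

Theorems 3 and 4 describe the rule of Kohler and Krzyżak (2025). The first explains why it almost always selected $K/2$ steps in their simulations with large $K$. The second shows that this saving disappears as $n\to\infty$: the squared distance is at least of roughly the size of the estimation error, which is much larger than $(\log n)/n$.

### 1.4 Discussion of related results

For the networks considered here, Kohler (2025) and Kohler and Krzyżak (2025) prove the rate $n^{-2p/(2p+d)+\epsilon}$ for $(p,C)$-smooth regression functions. Kohler, Molinero Römer and Krzyżak (2026) reduce the loss to a logarithmic factor for pruned networks trained with a line search. They choose the number of steps in their simulations by splitting the sample. All these results are upper bounds and do not identify the actual error.

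The distance from the initialization appears in upper bounds on the generalization error, cf. Nagarajan and Kolter (2019) and Arora et al. (2019). In inverse problems, computable surrogates for the error go back at least to Hanke and Raus (1996). We are not aware of an earlier asymptotic equality like (1).

Patil, Wu and Tibshirani (2024) estimate the test error of gradient descent for linear models, and Han and Imaizumi (2025) do so for networks. In both papers the dimension is proportional to $n$, and the estimates need leave-one-out or auxiliary iterations.

Rate-optimal stopping rules for kernel gradient descent are given by Raskutti, Wainwright and Yu (2014) and Celisse and Wahl (2021). They use the noise level. Optimality with constant one is classical for selection among linear smoothers, cf. Li (1987) and Andrews (1991), and Yao et al. (2026) prove oracle optimality of a likelihood-based rule for gradient flow. These criteria use the smoothing matrix or the training operator. The idea of calibrating a penalty on an overfitted estimate is due to Birgé and Massart (2007), cf. also Arlot and Bach (2009).

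Our proofs use several known ideas.

- Linearization around the initialization is that of Jacot, Gabriel and Hongler (2018), cf. also Nguyen and Mücke (2023).
- Random features are compared with their kernel as in Bach (2017).
- Lemma 2b) is a local form of the eigenvalue asymptotics of Widom (1963), proven by a variational argument like that of Pauwels, Bach and Vert (2018). We pass to other spectral sums by Karamata's method.
- Velikanov and Yarotsky (2021) apply such asymptotics to loss curves, and Li et al. (2024) derive exact bias–variance expansions for kernel gradient methods.

### 1.5 Notation

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the maximum and $\ell_1$ norms of a vector by $|\cdot|_\infty$ and $|\cdot|_1$. We write $P$ for expectation with respect to $(X,Y)$ and $P_n$ for the sample mean. The associated $L_2$ norms are $\|\cdot\|_P$ and $\|\cdot\|_n$, and $\|\cdot\|_\infty$ is the supremum norm on the support of $X$. The Fourier transform is $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$.

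The positive constants $c,C$ do not depend on $n$ and may change from line to line. We set $\Lambda=(\log n)^4$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$.

### 1.6 Outline

Section 2 defines the estimate and the two selection rules. Section 3 states the results, and Section 4 compares them with published simulations. The proofs are in Section 5.

## 2 Definition of the estimate

The topology, the initialization and the training are those of Kohler and Krzyżak (2025). We do not truncate the estimate.

### 2.1 Topology of the network

Let $\sigma(z)=1/(1+e^{-z})$, and fix $L\ge2$ and $r\ge1$. Let $g(\theta,x)$ be the output of the first neuron in the last layer of a fully connected logistic network with $L$ layers of $r$ neurons and weight vector $\theta$. For $K=K_n$ set
$$f_{\mathbf w}(x)=\sum_{k=1}^Ka_k\,g(\theta_k,x),\qquad\mathbf w=(a,\theta_1,\dots,\theta_K).\tag{2}$$
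We separate the first layer by writing
$$g(\theta,x)=G\big(\sigma(u_1\cdot x+u_{1,0}),\dots,\sigma(u_r\cdot x+u_{r,0})\big).\tag{3}$$
The $u_l$ and $u_{l,0}$ are the input weights. The function $G:[0,1]^r\to(0,1)$ depends on the other components of $\theta$, which we call inner weights.

### 2.2 Initialization of the weights

The outer weights $a_k$ start at zero. All other weights are drawn independently, the input weights uniformly from $[-A,A]$ and the inner weights uniformly from $[-B,B]$. Here $A=A_n\ge1$ and $B\ge1$.

### 2.3 Gradient descent

All weights are updated by
$$\mathbf w^{(s+1)}=\mathbf w^{(s)}-\lambda\nabla F_n(\mathbf w^{(s)}),\qquad F_n(\mathbf w)=\frac1n\sum_{i=1}^n|f_{\mathbf w}(X_i)-Y_i|^2.\tag{4}$$

### 2.4 Choice of the stepsize and the number of steps

**The doubling rule** of Kohler and Krzyżak (2025) depends on constants $c',c''>0$ and $t_{\min}\in\mathbb N$. Set $t_{\max}=\lceil(\log n)^{c''}K^3\rceil$. For $\hat t=t_{\min},2t_{\min},4t_{\min},\dots$ the rule performs $t=\min\{\hat t,t_{\max}\}$ steps with $\lambda=1/\hat t$. It accepts the first run which satisfies
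$$\frac1t\sum_{s<t}\lambda\|\nabla F_n(\mathbf w^{(s)})\|^2\le\frac{c'}n,\tag{5}$$
$$F_n(\mathbf w^{(t)})\le\frac1t\sum_{s<t}F_n(\mathbf w^{(s)})+\frac{c'}n,\tag{6}$$
$$\max_{s\le t}\|\mathbf w^{(s)}-\mathbf w^{(0)}\|^2\le\frac{c'\log n}n,\tag{7}$$
or for which $\hat t\ge n(\log n)^{c''}K^3$. We follow the displayed conditions in their Subsection 2.4 and omit the early exits in their pseudo code. Our results hold whether or not the weights are drawn afresh for each run.

**The distance rule** uses a single run of $t_n$ steps with $\lambda=2/K$. Set
$$D_n=\frac{\|\mathbf w^{(t_n)}-\mathbf w^{(0)}\|^2}{\lambda t_n}.\tag{8}$$
For a fixed $\delta\in(0,1/2]$ let $\mathcal T_n=\{t\in\mathbb N:n^\delta\le t\le t_n\}$, and choose
$$\tilde t\in\arg\min_{t\in\mathcal T_n}\left\{F_n(\mathbf w^{(t)})+\frac{1+\gamma}{2(2^\gamma-1)}\Big(\frac t{t_n}\Big)^\gamma D_n\right\}.\tag{9}$$

## 3 Asymptotic behaviour of the estimate

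We use the following assumptions.

**(A1)** The support $\mathcal X$ of $X$ is a compact convex subset of $\{|x|_1\le1\}$ with nonempty interior. The variable $X$ has a density $f_X$ which is continuous and positive on $\mathcal X$.

**(A2)** The function $m$ is bounded, $v$ is bounded away from zero, and $\mathbf E\{e^{c\varepsilon^2}\mid X\}\le C$.

**(A3)** For some $0<p<(d+1)/2$, the function $m$ agrees on $\mathcal X$ with a function $u\in L_2(\mathbb R^d)$ such that
$$\int_{\|\xi\|\ge R}|\hat u(\xi)|^2\,d\xi\le C(1+R)^{-2p}\qquad(R\ge0).\tag{10}$$

The bound $|x|_1\le1$ can be achieved by rescaling the predictor. Every $(p,C)$-smooth function satisfies (10) after multiplication by a smooth cutoff. For $p\le1/2$ jumps are allowed.

### 3.1 The distance and the $L_2$ error

Expand $G$ on $\{0,1\}^r$ as $G(h)=\sum_{J\subseteq\{1,\dots,r\}}G_J\prod_{l\in J}(2h_l-1)$, and set
$$Q=\frac{2\pi^{d-1}}{d+1}\sum_J|J|\,\mathbf E G_J^2,\qquad W=\Gamma(1-\gamma)\,\frac{(4Q)^\gamma}{\pi^d}\int_{\mathcal X}v(x)f_X(x)^\gamma\,dx.\tag{11}$$
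The expectation is over the initial inner weights. We will see that $Q>0$.

**Theorem 1.** *Assume (A1)–(A3). Let $B$ be fixed and $\lambda=2/K_n$. Assume that, for some $\kappa>0$ and $\delta\in(0,1/2]$,*
$$2t_n\le K_n\le n^\kappa,\qquad\frac{A_n}{t_n}\to\infty,\qquad\frac{t_n}{n^{(d+1)/(2p+d)}}\to\infty,\qquad t_n^\gamma\le n^{1-\delta}.\tag{12}$$
*Then, in probability,*
$$\frac{\mathcal E(t_n)}{D_n}\to c_d\qquad\text{and}\qquad\frac n{t_n^\gamma}\,\mathcal E(t_n)\to(2-2^\gamma)W.$$

**Remark 1.** For $p>1/2$ one can take $t_n=n$, $K_n=2n$ and $A_n=n^2$. Then $\lambda t_n=1$, and the $L_2$ error is asymptotically $c_d\|\mathbf w^{(n)}-\mathbf w^{(0)}\|^2$.

**Remark 2.** The third condition in (12) makes the bias negligible. The quotient may diverge arbitrarily slowly, so the error may be arbitrarily close in order to the minimax rate of Stone (1982). The architecture, the design and the noise enter both $\mathcal E(t_n)$ and $D_n$ only through $W$, which cancels. We do not claim (1) for small $A_n$.

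### 3.2 Optimality of the distance rule

**Theorem 2.** *Under the assumptions of Theorem 1, the rule (9) satisfies*
$$\frac{\mathcal E(\tilde t)}{\min_{t\in\mathcal T_n}\mathcal E(t)}\to1\quad\text{in probability},\qquad\text{and}\qquad\mathcal E(\tilde t)=O_{\mathbf P}\big(n^{-2p/(2p+d)}\big).$$

With the parameters of Remark 1 the procedure does not depend on $p$.

### 3.3 The choice made by the doubling rule

**Theorem 3.** *Fix $A$, $B$, $n\ge2$ and $x_1,\dots,x_n\in\mathbb R^d$. There is a vector $e\in\mathbb R^n$ with positive components such that the following holds for every response vector $y$ which is not orthogonal to $e$. As $K\to\infty$ along the numbers $2^jt_{\min}$, the doubling rule selects $\lambda=2/K$ and $K/2$ steps with probability tending to one.*

**Theorem 4.** *Assume (A1) with $\mathcal X\subset\{|x|_1<1\}$, and (A2). Assume that, for some $\delta,\kappa>0$,*
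$$n^\delta\le A_n^d\le n^{1-\delta},\qquad1\le B_n\le C\log n,\qquad A_n^{d+1}\le K_n\le n^\kappa.$$
*Then the doubling rule selects $t_{\max}$ steps with probability tending to one. This remains true if the right-hand side of (7) is replaced by $A_n^d/n^{1+\epsilon}$ for any fixed $\epsilon>0$.*

**Remark 3.** Theorem 4 covers the parameters in Corollary 1 of Kohler and Krzyżak (2025). It does not contradict that corollary, which allows $t_{\max}$ steps.

## 4 Comparison with simulated data

We report no new simulations. Kohler and Krzyżak (2025) use $d=1$, $n=100$, $A=1000$, $B=20$, $t_{\min}=50$ and heteroscedastic noise. For $K=100,200,400,800,1600$, their rule selected a number of steps different from $K/2$ in $22,7,2,1,0$ out of 25 runs. This agrees with Theorem 3.

In those experiments $c'=10$, so the right-hand side of (7) is about $0.46$. The median errors of the adaptive estimate are below $0.01$. If (1) is even roughly accurate at this sample size, then (7) was far from binding for stable stepsizes. This would explain why the effect in Theorem 4 was not seen.

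## 5 Proofs

Except in the proof of Theorem 3, we assume that $n$ is sufficiently large.

### 5.1 Auxiliary results for the proofs of Theorems 1 and 2

**Elementary properties.** Set $\bar B=B^{L-1}$. For bounded $x$, inner weights of size $O(B)$ and arbitrary input weights, the chain rule gives
$$\|\nabla G\|+\|\nabla_\theta g\|\le C\bar B,\qquad\|\nabla_\theta^2g\|\le C\bar B^2.\tag{13}$$

Changing the signs of the weights of the last neuron turns $g$ into $1-g$. For fixed $B$ we also have $g(1-g)\ge c$. Hence at the initialization
$$\mathbf Eg(\theta,x)=\tfrac12,\qquad\mathbf Eg(\theta,x)^2\le\tfrac12-c.\tag{14}$$

Next, there is $c>0$ independent of $B\ge1$ such that
$$\mathbf P\{G(1,h)-G(0,h)\ge c\text{ for all }h\in[0,1]^{r-1}\}\ge c.\tag{15}$$
To see this, set $\eta_1=1/2$, $\eta_{l+1}=\sigma(\eta_l/4)-1/2$ and $\eta=\eta_L/(4r)$. Require the first neuron in each of the layers $2,\dots,L$ to have a weight $w\in[B/2,B]$ on the preceding first neuron, a bias within $\eta B$ of $-w/2$, and all other weights in $[-\eta B,\eta B]$. This event has a positive probability which does not depend on $B$. On it, by induction, the first neuron of layer $l$ outputs at least $1/2+\eta_l$ at $(1,h)$ and at most $1/2-\eta_l$ at $(0,h)$.

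**Concentration.** For independent centred vectors in a Hilbert space with $\|Z_i\|\le b$ and $\sum\mathbf E\|Z_i\|^2\le s^2$, Pinelis (1994) gives $\mathbf P\{\|\sum Z_i\|>z\}\le2\exp(-z^2/(2s^2+2bz))$. Truncating $\varepsilon$ at $\log n$ and using (A2), we get for every fixed bounded vector-valued function $\psi$ on $\mathcal X$, w.o.p.,
$$\|(P_n-P)\psi\|+\|P_n(\varepsilon\psi)\|\le(\log n)^3\Big(\frac{\|\psi\|_P}{\sqrt n}+\frac{\|\psi\|_\infty}n\Big).\tag{16}$$
The bound on the exceptional probability does not depend on $\psi$.

We also use Bernstein's inequality for operators (Minsker (2017)) in the following form. Let $z_1,\dots,z_N$ be independent and identically distributed in a separable Hilbert space. Set $\hat T=\sum z_i\otimes z_i$ and $T=\mathbf E\hat T$. If $\mu>0$ and $\|(T+\mu)^{-1/2}z_i\|^2\le b$, then for $0<\eta\le1$
$$\mathbf P\big\{\|(T+\mu)^{-1/2}(\hat T-T)(T+\mu)^{-1/2}\|>\eta\big\}\le C(1+Nb)\,e^{-\eta^2/(3b)}.\tag{17}$$
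Here the centred summands and the variance operator have norm at most $b$, and the latter has trace at most $Nb^2$.

**A stationary version of the networks.** Let $S_\infty$ be the indicator function of $(0,2)+4\mathbb Z$, and let $S_A$ be its convolution with the density $A\sigma'(A\,\cdot)$. Then
$$|S_A(y)-\sigma(Ay)|\le2e^{-A(2-|y|)}\quad(|y|\le2),\qquad|S_A'(y)|\le CAe^{-A\operatorname{dist}(y,2\mathbb Z)}.\tag{18}$$
For $\star\in\{A,\infty\}$ consider the Fourier series
$$\Psi(y)=G(S_\star(y_1),\dots,S_\star(y_r))=\sum_{j\in\mathbb Z^r}\Psi_j\,e^{i\pi j\cdot y/2}.$$
Set $(U_l,U_{l,0})=(u_l,u_{l,0})/A$, and let $g_\star(x)$ be the value of $\Psi$ at $y_l=U_l\cdot x+U_{l,0}$. For $x\in\mathcal X$ we have $|y_l|\le2$. So on $\mathcal X$ the function $g_\infty$ is the network (3) with threshold units in the first layer.

Since $S_\star(2-y)=S_\star(y)$, replacing $(U_l,U_{l,0})$ by $(-U_l,2-U_{l,0})$ does not change $g_\star$. Therefore $g_\star$ has the same distribution as if each $U_{l,0}$ were uniform on $[-1,3]$, which is a full period. Integration over these phases yields
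$$\mathbf Eg_\star(x)g_\star(x')=\int e^{i\xi\cdot(x-x')}\nu_\star(d\xi),\qquad\nu_\star=\mathbf E|\Psi_0|^2\,\delta_0+q_\star\,d\xi,\qquad q_\star=\sum_{j\ne0}\mathbf E|\Psi_j|^2\varphi_j.\tag{19}$$
Here $\varphi_j$ is the density of $\frac\pi2\sum_lj_lU_l$. The measure $\nu_\star$ is symmetric and has mass at most one. On $L_2(\mathbf P_X)$ we get
$$\langle\psi,\mathbf E(g_\star\otimes g_\star)\psi\rangle_P=\int|\widehat{\psi f_X}|^2\,d\nu_\star.\tag{20}$$

In the rest of this subsection and in the next one, $B$ is fixed.

**Lemma 1.** *The function $(1+\|\xi\|)^{d+1}q_\infty(\xi)$ is bounded above and below by positive constants, and $(2\pi)^d|\xi|_\infty^{d+1}q_\infty(\xi)\to Q>0$ as $\|\xi\|\to\infty$.*

**Proof.** The Fourier series of the square wave shows that $2S_\infty(U_l\cdot x+U_{l,0})-1$ is centred with spectral density
$$q_0(\xi)=\sum_{j\ge1\text{ odd}}\frac8{\pi^2j^2}(\pi j)^{-d}\,1_{\{|\xi|_\infty\le\pi j/2\}}\sim\frac{2^{1-d}}{\pi(d+1)}|\xi|_\infty^{-d-1}.$$
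This probability density is bounded, positive and nonincreasing in $|\xi|_\infty$. By independence,
$$q_\infty=\sum_{J\ne\emptyset}\mathbf EG_J^2\,q_0^{*|J|},$$
and by (15) not all coefficients vanish.

It remains to note that $q_0^{*k}\sim kq_0$. This follows by induction on $k$: split the convolution integral according to which of the two arguments has the smaller norm, and apply dominated convergence to each part. $\square$

Let $\mathcal K=\mathbf E(g_\infty\otimes g_\infty)$. This operator does not depend on $n$. Define a finite measure on $(0,\infty)$ by
$$\mu(dy)=\frac{W}{4^\gamma\Gamma(1-\gamma)}\cdot\frac y{1+y}\,\gamma y^{-\gamma-1}dy,$$
and denote its total mass by $V$.

**Lemma 2.** *Assume (A1) and (A2).*

*a) If $u$ satisfies (10) with $0<p<(d+1)/2$, then $\langle u,(I+s\mathcal K)^{-1}u\rangle_P\le Cs^{-2p/(d+1)}$ for $s\ge1$.*

*b) With $v$ acting by multiplication, $s^{-\gamma}\operatorname{tr}[v\,s\mathcal K(I+s\mathcal K)^{-1}]\to V$ as $s\to\infty$.*

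**Proof.** Set $h=s^{-1/(d+1)}$ and $[u]^2=(2\pi)^{-2d}\int|\hat u|^2/q_\infty$.

a) By (20) and Plancherel's theorem, $|\langle u,\psi\rangle_P|\le[u]\langle\psi,\mathcal K\psi\rangle_P^{1/2}$. Split $u=u_1+u_2$ into the frequencies below and above $1/h$. Lemma 1 and (10), summed over dyadic shells, give $[u_1]^2\le Csh^{2p}$ and $\|u_2\|_P^2\le Ch^{2p}$. Hence
$$\langle u,(I+s\mathcal K)^{-1}u\rangle_P=\sup_\psi\big\{2\langle u,\psi\rangle_P-\|\psi\|_P^2-s\langle\psi,\mathcal K\psi\rangle_P\big\}\le\frac{[u_1]^2}s+\|u_2\|_P^2\le Ch^{2p}.$$

b) Regard $k_x=g_\infty(x)$ as an element of the $L_2$ space of the initialization, and set
$$\Xi_s(x)=\langle k_x,(P(k_X\otimes k_X)+1/s)^{-1}k_x\rangle.$$
The trace equals $\int v\,\Xi_sf_X\,dx$. The identity $\langle k,(TT^*+1/s)^{-1}k\rangle=\min_\psi\{\|\psi\|^2+s\|k-T\psi\|^2\}$ and (19) give
$$\Xi_s(x)=\min_{\omega\in L_2(\mathcal X)}\Big\{\int\frac{\omega^2}{f_X}+s\int|e^{-i\xi\cdot x}-\hat\omega(\xi)|^2\,\nu_\infty(d\xi)\Big\}.\tag{21}$$

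By convexity, the set $\mathcal X_{x,h}=\{x'\in\mathcal X:\|x'-x\|\le h\}$ contains a ball of radius $ch$. By Lemma 1, $\mathbf E|k_x-k_{x'}|^2\le C\|x-x'\|$. Taking for $\omega$ the uniform density on $\mathcal X_{x,h}$, we obtain $\Xi_s(x)\le Ch^{-d}+Csh\le Cs^\gamma$ on $\mathcal X$.

We claim that, for interior points $x$,
$$h^d\,\Xi_s(x)\to(2\pi)^{-d}\int\frac{d\xi}{f_X(x)+|\xi|_\infty^{d+1}/Q}.\tag{22}$$

For the upper bound insert $\omega=h^{-d}\omega_0((\cdot-x)/h)$ in (21), where $\omega_0\in C_c^\infty$ and $\int\omega_0=1$. Lemma 1 and dominated convergence give
$$\limsup h^d\,\Xi_s(x)\le(2\pi)^{-d}\int\Big(\frac{|\hat\omega_0|^2}{f_X(x)}+\frac{Q\,|1-\hat\omega_0|^2}{|\xi|_\infty^{d+1}}\Big)d\xi.$$
Pointwise minimization of the integrand gives the right-hand side of (22). This value can be approached, because the Fourier transforms of $C_c^\infty$ functions with integral zero are dense in $L_2((1+\|\xi\|^{-d-1})d\xi)$. Indeed, a function with Fourier transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$ is the Laplacian of a Schwartz function, and that Schwartz function can be cut off.

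For the lower bound let $\hat u_0\in C_c^\infty(\mathbb R^d\setminus\{0\})$ be real and even, and set $u=h^{-d}u_0((\cdot-x)/h)$. For every $\omega$,
$$u(x)=\int u\omega+(2\pi)^{-d}\int\hat u(\xi)\,\overline{(e^{-i\xi\cdot x}-\hat\omega(\xi))}\,d\xi.$$
So (21) implies $\Xi_s(x)\ge2u(x)-\|u\|_P^2-[u]^2/s$, and therefore
$$\liminf h^d\,\Xi_s(x)\ge(2\pi)^{-d}\int\Big(2\hat u_0-\big(f_X(x)+|\xi|_\infty^{d+1}/Q\big)\hat u_0^2\Big)d\xi.$$
The supremum over $u_0$ proves (22).

Finally multiply (22) by $vf_X$ and integrate over $x$, using dominated convergence. Substitute $y=f_X(x)Q|\xi|_\infty^{-d-1}$. The set of $\xi$ where this exceeds $y_0$ has volume $2^d(f_X(x)Q/y_0)^\gamma$, so the limit is $V$. $\square$

We now pass to finite $K$ and $A$. Set
$$\phi(x)=K^{-1/2}\big(g(\theta_k^{(0)},x)\big)_{k\le K},\qquad\Sigma=P(\phi\phi^T).$$

**Lemma 3.** *Under the assumptions of Theorem 1 there are events, depending only on $\mathbf w^{(0)}$ and with probability tending to one, on which the following holds for all real $s\in[1,t_n]$.*

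*a) $\|\Sigma\|\le1/2-c$.*

*b) $\phi(x)^T(\Sigma+1/s)^{-1}\phi(x)\le Cs^\gamma$ for $x\in\mathcal X$. Moreover, with $h=s^{-1/(d+1)}$, every $\alpha\in\mathbb R^K$ and every bounded $u$ satisfy*
$$\|\alpha\cdot\phi\|_\infty\le\|u\|_\infty+Ch^{-d/2}\|\alpha\cdot\phi-u\|_P+Ch^{1/2}\|\alpha\|.\tag{23}$$

*c) The operator $\mathcal K_n$ on $L_2(\mathbf P_X)$ with kernel $\phi(x)\cdot\phi(x')$ satisfies $\langle m,(I+s\mathcal K_n)^{-1}m\rangle_P\le Cs^{-2p/(d+1)}$.*

*d) $P(v\,\phi^T(\Sigma+1/s)^{-1}\phi)=(V+o(1))s^\gamma$, uniformly for $s\ge n^\delta/2$.*

**Proof.** a) Apply (14) and Chebyshev's inequality to $\operatorname{tr}\Sigma$.

b) The preactivation $z$ of a first-layer neuron at a given point has a density bounded by $1/(2A)$. Hence $\mathbf E\{\sigma(z+CAh)-\sigma(z-CAh)\}\le Ch$. By (13), the oscillation of $g(\theta,\cdot)$ on a ball of radius $2h$ has expectation at most $Ch$, and it is bounded by one.

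Note that $K\ge t_n\ge n^{1/2}$. Bernstein's inequality and a union bound over dyadic $h$ and $h$-nets of $\mathcal X$ show that w.o.p.
$$\|\phi(x)-\phi(x')\|^2\le Ch\qquad\text{whenever }\|x-x'\|\le h\text{ and }t_n^{-3/4}\le h\le1.\tag{24}$$
Comparing $\alpha\cdot\phi(x)$ with its average over $\mathcal X_{x,h}$ gives (23). The first assertion is the case $u=0$, since $h^{-d}=s^\gamma$ and $h=s^\gamma/s$.

c) The function $u=g_\infty1_{\mathcal X}$ is bounded by one and is constant on each of at most $2^r$ convex pieces of $\mathcal X$. Thus $\int|u(\cdot+z)-u|^2\le C\|z\|$, so (10) holds with $p=1/2$ and a deterministic constant.

By Lemma 2a) we can apply (17) to $K$ copies of $K^{-1/2}g_\infty$, with regularization $1/t_n$, $b=Ct_n^{-1/(d+1)}$ and $\eta=1/\log n$. Furthermore $t_n\mathbf E\|g-g_\infty\|_P^2\le Ct_n/A\to0$, so Markov's inequality allows us to replace the copies of $g_\infty$ by those of $g$. With probability tending to one we obtain, for all $s\le t_n$,
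$$(1-o(1))(I+s\mathcal K)\preceq I+s\mathcal K_n\preceq(1+o(1))(I+s\mathcal K).\tag{25}$$
Now apply Lemma 2a) to $m$.

d) Set $T_n=s\mathcal K_n(I+s\mathcal K_n)^{-1}$ and $T=s\mathcal K(I+s\mathcal K)^{-1}$. The left-hand side of d) is $\operatorname{tr}(vT_n)$. Both operators have trace at most $Cs^\gamma$, and $\|T_n-T\|=o(1)$ by (25).

Fix a small $\eta>0$. Let $\Pi$ be the projection onto the functions which are constant on the cells of a grid of side $\eta s^{-1/(d+1)}$. Its rank is at most $C\eta^{-d}s^\gamma$. By (24),
$$\operatorname{tr}((I-\Pi)T_n)\le s\operatorname{tr}((I-\Pi)\mathcal K_n)\le C\eta s^\gamma.$$
The same holds for $T$, because $\mathbf E|k_x-k_{x'}|^2\le C\|x-x'\|$. By the Cauchy–Schwarz inequality, $(I-\Pi)T_n$ and $(I-\Pi)T$ have trace norm at most $C\sqrt\eta\,s^\gamma$. So $T_n-T$ has trace norm at most $(o(1)\eta^{-d}+C\sqrt\eta)s^\gamma$. Since $\eta$ is arbitrary, Lemma 2b) gives d). $\square$

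### 5.2 Proof of Theorems 1 and 2

We condition on an initialization in the event of Lemma 3. All bounds below are uniform on this event.

Write $f_t=f_{\mathbf w^{(t)}}$, $\alpha_t=\sqrt K\,a^{(t)}$ and $\Theta_t=(\theta_k^{(t)})_k$. Let $\phi_t$ be defined like $\phi$, with $\Theta_t$ in place of $\Theta_0$. Since $\lambda=2/K$, the recursion (4) reads
$$\alpha_{t+1}=\alpha_t-4P_n((f_t-Y)\phi_t),\qquad\theta_k^{(t+1)}=\theta_k^{(t)}-\frac4Ka_k^{(t)}P_n\big((f_t-Y)\nabla_\theta g(\theta_k^{(t)},\cdot)\big).\tag{26}$$
We compare $\alpha_t$ with the sum of a signal part $\beta_t$ and a noise part $\omega_t$, where
$$H_t(y)=4\sum_{j<t}(1-4y)^j,\qquad\zeta=P_n(\varepsilon\phi),\qquad\beta_t=H_t(\Sigma)P(m\phi),\qquad\omega_t=H_t(\Sigma)\zeta.$$
We also set
$$\rho_t^2=\frac{t^\gamma}n,\qquad\rho=\rho_{t_n},\qquad\|\alpha\|_{(t)}=\|(\Sigma+1/t)^{1/2}\alpha\|,\qquad\|\alpha\|_{(t)}^*=\|(\Sigma+1/t)^{-1/2}\alpha\|.$$
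By (12), $\rho\le n^{-\delta/2}$. In these norms and in all bounds, the time $0$ is read as $1$.

On $[0,\|\Sigma\|]$ we have $|1-4y|\le e^{-cy}$ by Lemma 3a). Hence
$$0\le H_t(y)\le\frac C{y+1/t},\qquad|1-4y|^j\,(y+1/t)\le\frac C{j+1}\quad(0\le j\le t).\tag{27}$$

In the *first step of the proof* we bound the bias. Set $\Delta_t=\beta_t\cdot\phi-m$ and $b_t=\|\Delta_t\|_P$. Then
$$b_t^2=\langle m,(I-4\mathcal K_n)^{2t}m\rangle_P,\qquad\|\beta_t\|^2=\langle m,\mathcal K_nH_t(\mathcal K_n)^2m\rangle_P.$$
Both $(1-4y)^{2t}$ and $yH_t(y)^2/t$ are at most $C/(1+ty)$. With $\iota=\min\{p/(d+1),\gamma/2\}$, Lemma 3c) and (23) with $u=m$ give
$$b_t+\frac{\|\beta_t\|}{\sqrt t}\le Ct^{-p/(d+1)},\qquad\frac{\|\Delta_t\|_\infty}{\sqrt n}\le C\rho_tt^{-\iota}.\tag{28}$$
By (12), $t_n^{-p/(d+1)}=o(\rho)$. Since $p/(d+1)<1/2$ and $\gamma<1$, we get for $t\le t_n$
$$t^{-p/(d+1)}\le\rho\sqrt{t_n/t},\qquad\rho\sqrt{t/t_n}\le\rho_t\le\rho.\tag{29}$$

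In the *second step of the proof* we show that, in probability and uniformly in $t\in\mathcal T_n$,
$$\frac{\zeta\cdot\omega_t}{\rho_t^2}\to W,\qquad\frac{\|\omega_t\cdot\phi\|_P^2}{\rho_t^2}\to(2-2^\gamma)W,\qquad\frac{\|\omega_t\|^2}{2t\rho_t^2}\to\frac{4(2^\gamma-1)}{1+\gamma}W.\tag{30}$$

Let $Z(s)=\zeta^T(\Sigma+1/s)^{-1}\zeta$ for $n^\delta/2\le s\le t_n$. By Lemma 3d), $\mathbf EZ(s)=(V+o(1))\rho_s^2$. Separating diagonal and off-diagonal terms and using Lemma 3b), we get
$$\operatorname{Var}Z(s)\le\frac{Cs^{2\gamma}}{n^3}+\frac C{n^2}\operatorname{tr}\big(\Sigma^2(\Sigma+1/s)^{-2}\big)\le C\rho_s^4s^{-\gamma}.$$
Apply Chebyshev's inequality on a geometric grid with ratio $1+1/\log n$, which has $O((\log n)^2)$ points. Since $Z$ is nondecreasing, $Z(s)/\rho_s^2\to V$ uniformly, in probability.

Let $y_j$ be the eigenvalues of $\Sigma$ and $\zeta_j$ the corresponding coordinates of $\zeta$. Define a measure on $[0,\infty]$ by
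$$\mu_t=\rho_t^{-2}\sum_j\frac{\zeta_j^2}{y_j+1/t}\,\delta_{ty_j}.$$
For $z\in[1/2,1]$ we have
$$\int\frac{z(1+y)}{1+zy}\,\mu_t(dy)=\frac{Z(zt)}{\rho_t^2}\to z^\gamma V=\int\frac{z(1+y)}{1+zy}\,\mu(dy).$$
These integrands span a dense subspace of $C[0,\infty]$, because their derivatives at $z=1$ span the polynomials in $1/(1+y)$. The case $z=1$ bounds the total mass. Hence $\int\chi\,d\mu_t\to\int\chi\,d\mu$ for every $\chi\in C[0,\infty]$, uniformly in $t$ and in probability.

With $E_t(y)=(1-(1-4y/t)^t)/y$, the three quotients in (30) are the $\mu_t$-integrals of
$$(1+y)E_t(y),\qquad(1+y)\,yE_t(y)^2,\qquad(1+y)E_t(y)^2/2.$$
Moreover $(1+y)\,|E_t(y)-(1-e^{-4y})/y|\to0$ uniformly on $[0,t\|\Sigma\|]$. So the three limits are $W\gamma/\Gamma(1-\gamma)$ times
$$\int_0^\infty\frac{1-e^{-z}}{z^{1+\gamma}}dz,\qquad\int_0^\infty\frac{(1-e^{-z})^2}{z^{1+\gamma}}dz,\qquad2\int_0^\infty\frac{(1-e^{-z})^2}{z^{2+\gamma}}dz.$$
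Now use $\int_0^\infty(1-e^{-kz})z^{-1-\gamma}dz=k^\gamma\Gamma(1-\gamma)/\gamma$, after one integration by parts in the third integral. This gives (30).

In the *third step of the proof* we collect the bounds on the sample which we need. Set $\hat\Sigma=P_n(\phi\phi^T)$ and $b_s'=b_s+\rho_ss^{-\iota}$, so that $b_s'\le Cs^{-\iota}$. By (16), (17), Lemma 3b) and (28), the following holds w.o.p. for all integers $s\le t_n$ and all $\alpha$:
$$\begin{gathered}\|\zeta\|_{(s)}^*\le\Lambda\rho_s,\qquad\|(\hat\Sigma-\Sigma)\alpha\|_{(s)}^*\le\Lambda\rho_s\|\alpha\|_{(s)},\qquad\|(P_n-P)(\Delta_s\phi)\|_{(s)}^*\le\Lambda\rho_sb_s',\\|P_n(\varepsilon\Delta_s)|+|(P_n-P)\Delta_s^2|+|P(\Delta_s\,\omega_s\cdot\phi)|\le\Lambda s^{-\iota}\rho_sb_s',\\\max_k\|P_n(\varepsilon\nabla_\theta g(\theta_k^{(0)},\cdot))\|\le\Lambda/\sqrt n,\qquad P_n|\varepsilon|\le C.\end{gathered}\tag{31}$$
For the last term in the second line, write it as $P_n(\varepsilon\psi)$ with $\psi=\phi^TH_s(\Sigma)P(\Delta_s\phi)$. By (27), $\|\psi\|_P\le Cb_s$ and $\|\psi\|_\infty\le Cs^{\gamma/2}b_s$.

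We work on the event (31) from now on. On it, $\|\alpha\cdot\phi\|_n\le2\|\alpha\|_{(s)}$ and $\|\Delta_s\|_n\le C(b_s+\Lambda\rho_s)$.

In the *fourth step of the proof* we control the nonlinear recursion. We show by induction that, for $s\le t_n$,
$$\|\alpha_s-\beta_s\|_{(s)}\le\Lambda^2\rho_s,\qquad\|\Theta_s-\Theta_0\|\le\Lambda^5\rho^2\sqrt{s/t_n}.\tag{32}$$
This is trivial for $s=0$. We first draw some consequences of (32) at a time $s$, using that every power of $\Lambda$ times $\rho$ tends to zero.

By (28) and (29), $\|\alpha_s\|\le C\Lambda^2\rho\sqrt{t_n}$, so $\|a^{(s)}\|\le C\Lambda^2\rho$. The movement of the $\theta_k$ contributes the function $z_s=\alpha_s\cdot(\phi_s-\phi)$ to $f_s$. By (13),
$$\|z_s\|_\infty\le C\|a^{(s)}\|\,\|\Theta_s-\Theta_0\|\le C\Lambda^7\rho^3\sqrt{s/t_n}\le\rho\rho_s.\tag{33}$$
Since $f_s-m=\Delta_s+(\alpha_s-\beta_s)\cdot\phi+z_s$, we obtain $\|f_s-m\|_n\le C\Lambda^2\rho\sqrt{t_n/s}$. For $\theta$ on the segment between $\theta_k^{(0)}$ and $\theta_k^{(s)}$, the bound on the Hessian in (13) and the last line of (31) give
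$$\|P_n(\varepsilon\nabla_\theta g(\theta,\cdot))\|\le C\Lambda\rho_s,\qquad\|P_n((f_s-Y)\nabla_\theta g(\theta,\cdot))\|\le C\Lambda^2\rho\sqrt{t_n/s}.\tag{34}$$

Now assume (32) for all $s<t$. Summation in (26) yields
$$\|\Theta_t-\Theta_0\|\le C\Lambda^4\rho^2\sqrt{t\,t_n}/K,\tag{35}$$
which implies the second part of (32) at time $t$.

For the first part set $e_s=\alpha_s-\beta_s-\omega_s$. By (26), $e_0=0$ and $e_{s+1}=(I-4\Sigma)e_s-4R_s$, where
$$R_s=P_n((f_s-Y)(\phi_s-\phi))+P_n(z_s\phi)+(\hat\Sigma-\Sigma)(\alpha_s-\beta_s)+(P_n-P)(\Delta_s\phi).$$
We bound the four terms in the norm $\|\cdot\|_{(s)}^*$.

- By (32) and (34), the first term has Euclidean norm at most $CK^{-1/2}\Lambda^7\rho^3$. Multiplication by $\sqrt s$ gives the bound $\rho\rho_s$.
- The second is at most $2\|z_s\|_\infty\le2\rho\rho_s$.
- The third is at most $\Lambda^3\rho\rho_s$, by (31) and (32).
- The fourth is at most $C\Lambda\rho_ss^{-\iota}$, by (31).

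We have $\|\cdot\|_{(t)}^*\le\sqrt{t/s}\,\|\cdot\|_{(s)}^*$, and $\rho_ss^{-\iota}$ is nondecreasing. So (27) gives
$$\|e_t\|_{(t)}\le C\sum_{s<t}\frac{\sqrt{t/\max\{s,1\}}}{t-s}\,\|R_s\|_{(s)}^*\le C(\log n)\,(\Lambda^3\rho+\Lambda t^{-\iota})\,\rho_t.\tag{36}$$
Also $\|\omega_t\|_{(t)}\le C\|\zeta\|_{(t)}^*\le C\Lambda\rho_t$. Together these bounds give the first part of (32) at time $t$, which completes the induction.

For $t\in\mathcal T_n$, the bounds (33), (34) and (36) imply
$$\|e_t\|_{(t)}+\|z_t\|_\infty\le n^{-c}\rho_t,\qquad|P_n(\varepsilon z_t)|\le C\Lambda\rho_t\|a^{(t)}\|\,\|\Theta_t-\Theta_0\|\le n^{-c}\rho_t^2.\tag{37}$$

In the *fifth step of the proof* we expand the $L_2$ error and the training loss, uniformly in $t\in\mathcal T_n$. We have
$$f_t-m=\Delta_t+\omega_t\cdot\phi+e_t\cdot\phi+z_t.$$
By (31), the inner product of the first two terms is at most $n^{-c}(b_t^2+\rho_t^2)$ in absolute value. So (30) and (37) give
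$$\mathcal E(t)=(1+o_{\mathbf P}(1))\big(b_t^2+(2-2^\gamma)W\rho_t^2\big).\tag{38}$$

By (31) and (32),
$$\big|(P_n-P)(\Delta_t+(\alpha_t-\beta_t)\cdot\phi)^2\big|\le\Lambda t^{-\iota}\rho_tb_t'+2\Lambda^3\rho_t^2b_t'+\Lambda^5\rho_t^3\le n^{-c}(b_t^2+\rho_t^2).$$
With (37) this shows $\|f_t-m\|_n^2=(1+o_{\mathbf P}(1))\mathcal E(t)$. Similarly, (31) and (37) give
$$|P_n(\varepsilon(f_t-m))-\zeta\cdot\omega_t|\le n^{-c}(b_t^2+\rho_t^2).$$
Since $F_n(\mathbf w^{(t)})=P_n\varepsilon^2+\|f_t-m\|_n^2-2P_n(\varepsilon(f_t-m))$, we conclude from (30) that
$$F_n(\mathbf w^{(t)})+2W\rho_t^2=P_n\varepsilon^2+(1+o_{\mathbf P}(1))\,\mathcal E(t).\tag{39}$$

In the *sixth step of the proof* we derive the assertions. We have
$$D_n=\frac{\|\alpha_{t_n}\|^2}{2t_n}+\frac K{2t_n}\|\Theta_{t_n}-\Theta_0\|^2.$$
The second term is $O(\Lambda^8\rho^4)=o(\rho^2)$ by (35). By (28) and (37), $b_{t_n}=o(\rho)$ and $\|\alpha_{t_n}-\omega_{t_n}\|/\sqrt{t_n}=o(\rho)$. Thus (30) and (38) yield, in probability,
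$$\frac{D_n}{\rho^2}\to\frac{4(2^\gamma-1)}{1+\gamma}W,\qquad\frac{\mathcal E(t_n)}{\rho^2}\to(2-2^\gamma)W.$$
Since $W>0$, this proves Theorem 1.

It also shows that the penalty in (9) is $(1+o_{\mathbf P}(1))\,2W\rho_t^2$. By (38) and (39), the criterion in (9) equals $P_n\varepsilon^2+(1+o_{\mathbf P}(1))\mathcal E(t)$ uniformly on $\mathcal T_n$. This gives the first assertion of Theorem 2. The second follows from (28) and (38) at $t=\lceil n^{(d+1)/(2p+d)}\rceil\in\mathcal T_n$. $\square$

### 5.3 Proof of Theorem 3

Here constants may depend on the data, and $o(1)$ refers to $K\to\infty$. Equip $\mathbb R^n$ with the empirical inner product, and define
$$\Phi_sa=\Big(\sum_ka_k\,g(\theta_k^{(s)},x_i)\Big)_{i\le n},\qquad\mathbf r_s=\Phi_sa^{(s)}-y,\qquad M=\Big(\frac1n\mathbf Eg(\theta,x_i)g(\theta,x_j)\Big)_{i,j\le n}.$$
The matrix $M$ is positive semidefinite with positive entries. So its largest eigenvalue $\mu_1$ is simple and has a positive unit eigenvector $e$. Let $\mu_2$ be the second eigenvalue. By (14),
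$$\tfrac14<\tfrac14+\operatorname{Var}(P_ng)\le\mu_1\le\operatorname{tr}M<\tfrac12.\tag{40}$$
The variance is positive because $P_ng$ is strictly increasing in the bias of the last neuron.

If $Mz=0$, then $\sum_iz_ig(\theta,x_i)=0$ almost surely, and by analyticity for all $\theta$. Projecting $y$ onto the range of $M$ therefore changes $F_n$ only by a constant. So we may assume that all $\mathbf r_s$ lie in this range.

By Hoeffding's inequality, $\Phi_0\Phi_0^*/K=M+o(1)$ in all runs with $\hat t\le K/2$, with probability tending to one. Suppose that $\mathbf w^{(s)}$ and $\mathbf w^{(s+1)}$ are within a fixed distance of $\mathbf w^{(0)}$. Then (13) gives $\|\Phi_s-\Phi_0\|\le C$ and $\|\Phi_{s+1}-\Phi_s\|\le C\lambda\|\mathbf r_s\|_n$. Since
$$\mathbf r_{s+1}=\mathbf r_s-2\lambda\Phi_s\Phi_s^*\mathbf r_s+(\Phi_{s+1}-\Phi_s)a^{(s+1)},$$
we obtain, with $\tau=2\lambda K$,
$$\|\mathbf r_{s+1}-(I-\tau M)\mathbf r_s\|_n\le o(1)\,\tau\|\mathbf r_s\|_n.\tag{41}$$

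*Runs with $\hat t\le K/4$ are rejected.* Here $\tau\ge8$ and $t=\hat t$. Suppose that (7) holds, so that (41) applies at every step. Set $\eta=\min\{\mu_1-1/4,\mu_1-\mu_2\}>0$. The matrix $I-\tau M$ stretches $e$ by the factor $\tau\mu_1-1\ge1+\eta\tau$. On $e^\perp$ its norm is at most $\tau\mu_1-1-\eta\tau$.

Choose $C_0>1$ with $\|\mathbf r_0\|_n\le C_0|\langle\mathbf r_0,e\rangle_n|$. For large $K$ the error in (41) is small compared with the gap $\eta\tau$, so this inequality passes from $\mathbf r_s$ to $\mathbf r_{s+1}$. Consequently
$$|\langle\mathbf r_t,e\rangle_n|\ge(1+\eta\tau/2)^t|\langle y,e\rangle_n|\ge\eta K|\langle y,e\rangle_n|.$$
But (7) implies $\|\mathbf r_t\|_n\le C\sqrt K$, which is a contradiction.

*The run with $\hat t=K/2$ is accepted.* Here $\tau=4$, and by (40) the matrix $I-4M$ is a strict contraction on the range of $M$. Within distance one of $\mathbf w^{(0)}$, step $s$ has length at most $CK^{-1/2}\|\mathbf r_s\|_n$. By induction and (41), $\|\mathbf r_{s+1}\|_n\le(1-c)\|\mathbf r_s\|_n$ and the whole path has length $O(K^{-1/2})$. This gives (6) and (7). The left-hand side of (5) is the sum of the squared step lengths, which is $O(1/K)$. $\square$

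### 5.4 An auxiliary result for the proof of Theorem 4

The noise moves the weights mainly in directions where the empirical covariance matrix of the networks has eigenvalues near one. The next lemma shows that there are many such directions, up to logarithmic factors in the eigenvalues. Set $\mathbf g(x)=(g(\theta_k^{(0)},x))_{k\le K}$.

**Lemma 4.** *Under the assumptions of Theorem 4, let $0<\epsilon<\delta$. Then w.o.p. the matrix $P_n(\mathbf g\mathbf g^T)$ has at least $cA^dn^{-\epsilon/4}$ eigenvalues in $[c\Lambda,C\Lambda]$.*

**Proof.** Let $\ell$ be an even integer closest to $An^{-\epsilon/(4d)}$. Both $\ell$ and $A/\ell$ grow at least like a power of $n$.

In the *first step of the proof* we show that $q_A$ cannot drop quickly. For every $N\in\mathbb N$,
$$q_A(\xi)\le C_N\big(q_A(\xi')+\bar B^2A^2(\ell/A)^{2N}\big)\qquad\text{if }|\xi|_\infty\ge2r\ell\text{ and }|\xi-\xi'|_\infty\le\ell.\tag{42}$$

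Only indices with $|j|_\infty\ge\ell$ contribute to $q_A(\xi)$ in (19). Split them into $2r$ classes according to the position and sign of a largest coordinate. We treat the class with $j_1=|j|_\infty$; the others are analogous.

Let $j(k)$ be $j$ with $j_1$ increased by $k\ell$. Then
$$\epsilon_j=\sum_{k=0}^N(-1)^k\binom Nk(j_1+k\ell)\Psi_{j(k)}$$
is the $j$-th Fourier coefficient of $\frac2{i\pi}(1-e^{-i\pi\ell y_1/2})^N\partial_1\Psi$. As $\ell$ is even, $|1-e^{-i\pi\ell y_1/2}|\le C\ell\operatorname{dist}(y_1,2\mathbb Z)$. By (13) and (18), this function is therefore bounded by $C_N\bar BA(\ell/A)^N$. Using $j_1\ge\ell$ and Parseval's identity, we get
$$|\Psi_j|^2\le C_N\Big(\sum_{k=1}^N|\Psi_{j(k)}|^2+|\epsilon_j|^2\Big),\qquad\sum_j|\epsilon_j|^2\le C_N\bar B^2A^2(\ell/A)^{2N}.$$
Furthermore, for $1\le k\le N$,
$$\varphi_j(\xi)=(\pi j_1)^{-d}\,\mathbf P\Big\{\Big|\xi-\frac\pi2\sum_{l\ge2}j_lU_l\Big|_\infty\le\frac{\pi j_1}2\Big\}\le\min\{1,(N+1)^d\varphi_{j(k)}(\xi')\}.$$
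Multiplying these bounds, summing over $j$ and taking expectations gives (42). The formula for $\varphi_j$ also shows $q_A(\xi)\le C\|\xi\|^{-d}$.

In the *second step of the proof* we find a cube $\mathcal Q=\{|\xi-\xi_0|_\infty\le\ell\}$, not containing the origin, on which
$$c\Lambda\le Kq_A\le C\Lambda.\tag{43}$$

Let $j=(j_1,0,\dots,0)$ with odd $j_1\in[2r\ell,4r\ell]$. Replacing $S_A(y_1)$ by $S_\infty(y_1)$ changes $\Psi_j$ by at most $C\bar B/A=o(1/\ell)$. After this replacement the coefficient has modulus at least $c/j_1$ on the event in (15). Summation over these $j$ gives, at the point $\xi=(3r\ell,0,\dots,0)$,
$$Kq_A(\xi)\ge cK\ell^{-d-1}\ge c(A/\ell)^{d+1}\ge\Lambda.$$

Move outwards from this point along the first axis in steps of length $\ell$. Let $\xi_0$ be the last point before $Kq_A$ first falls below $\Lambda$. Choose $N$ so large that $K$ times the error term in (42) tends to zero. Then (42) gives $\Lambda\le Kq_A(\xi_0)\le C\Lambda$. Applying (42) in both directions between $\xi_0$ and a point of $\mathcal Q$ gives (43).

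In the *third step of the proof* we show that $T=K\,\mathbf E(g_A\otimes g_A)$ has at least $c\ell^d$ eigenvalues in $[\eta\Lambda,\Lambda/\eta]$ for a small constant $\eta$. We use complex scalars.

Choose a smooth function $\chi$ with compact support in the interior of $\mathcal X$ which equals one on a cube of side $s_0$. Let $\mathcal V$ be spanned by the functions $\chi(x)e^{i\xi\cdot x}$ with $\xi\in(2\pi/s_0)\mathbb Z^d$ and $|\xi-\xi_0|_\infty\le\ell/2$. The exponentials are orthogonal on that cube, so $\dim\mathcal V\ge c\ell^d$.

Let $u\in\mathcal V$ with $\int|u|^2=1$. Its coefficient vector has bounded Euclidean norm. Since $\hat\chi$ decays rapidly, $|\hat u(\xi)|\le C_N|\xi-\xi_0|_\infty^{-N}$ outside $\mathcal Q$ for every $N$. Set $\psi=u/f_X$. By (20), (43) and Plancherel's theorem, for all $\psi'\in L_2(\mathbf P_X)$,
$$\langle\psi,T\psi\rangle_P\le C\Lambda,\qquad|\langle u,\psi'\rangle_P|\le C\big(\langle\psi',T\psi'\rangle_P/\Lambda\big)^{1/2}+o(1)\|\psi'\|_P.$$

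Suppose that $\psi=\psi_-+\psi_+$, where $\psi_-$ belongs to eigenvalues below $\eta\Lambda$ and $\psi_+$ to eigenvalues above $\Lambda/\eta$. The first bound gives $\|\psi_+\|_P\le C\sqrt\eta$, and the second gives $|\langle u,\psi_-\rangle_P|\le C\sqrt\eta+o(1)$. Then
$$1=\langle u,\psi\rangle_P\le C\sqrt\eta+o(1),$$
which is false for small $\eta$. So the spectral projection for $[\eta\Lambda,\Lambda/\eta]$ is injective on $\mathcal V/f_X$, which proves the claim.

In the *fourth step of the proof* we transfer these eigenvalues. Since $\max_{\mathcal X}|x|_1<1$, (18) gives $\|K\mathbf E(g\otimes g)-T\|\le CK\bar Be^{-cA}=o(1)$.

If the norm in (17) is at most $1/4$, the min-max principle shows that every eigenvalue which is at least the regularization parameter changes by at most a factor of two. We use this twice, with regularization $c\Lambda$.

First take $z_k=g(\theta_k^{(0)},\cdot)$ and $b=C/\Lambda$. This transfers the eigenvalues w.o.p. to $P(\mathbf g\mathbf g^T)$, which has the same nonzero spectrum as $\sum z_k\otimes z_k$.

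Next take $z_i=\mathbf g(X_i)/\sqrt n$, conditionally on the initialization. To find $b$, set $h=A^{-1}n^{-\delta/(2d)}$. The derivatives of order $N$ of $g(\theta,\cdot)$ are bounded by $C_N(A\bar B)^N$. For a large fixed $N$, the function $a\cdot\mathbf g$ therefore differs on $\mathcal X_{x,h}$ from its Taylor polynomial of degree $N-1$ by at most
$$C_N\sqrt K(hA\bar B)^N\|a\|\le\|a\|.$$
Since $\mathcal X_{x,h}$ contains a ball of radius $ch$, the equivalence of norms on polynomials gives
$$|a\cdot\mathbf g(x)|^2\le Ch^{-d}\|a\cdot\mathbf g\|_P^2+C\|a\|^2.$$
So (17) applies with $b=Ch^{-d}/n\le Cn^{-\delta/2}$. $\square$

### 5.5 Proof of Theorem 4

It suffices to treat the threshold $R^2=A^d/n^{1+\epsilon}$ with $0<\epsilon<\delta$. It satisfies $c'(\log n)/n\le R^2\le1$. We use $\Phi_s$ and $\mathbf r_s$ from Subsection 5.3 with $y=(Y_i)_{i\le n}$, and set
$$\Phi=\Phi_0,\qquad a^*=(\Phi^*\Phi+I)^{-1}\Phi^*y.$$

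In the *first step of the proof* we bound $\|a^*\|$ from below. Let $\Pi$ be the spectral projection of $\Phi\Phi^*$ for the interval in Lemma 4, and let $k$ be its rank. Then $\|a^*\|^2\ge(c/\Lambda)\|\Pi y\|_n^2$.

Write $\mathbf m=(m(X_i))_{i\le n}$, and condition on the design and the initialization. By (A2), $y^T\Pi y$ has mean at least $\mathbf m^T\Pi\mathbf m+ck$ and variance at most $C(\mathbf m^T\Pi\mathbf m+k)$. Chebyshev's inequality and Lemma 4 show that, with probability $1-O(n^{-c})$,
$$\|a^*\|^2\ge\frac{ck}{\Lambda n}\ge n^{\epsilon/2}R^2.\tag{44}$$

In the *second step of the proof* we consider a run with $\hat t\le t_{\max}$, so that $\lambda=1/t$. Assume that it satisfies (5) and stays within distance $R$ of $\mathbf w^{(0)}$. We show
$$\|a^*\|\le C\bar B(1+\|y\|_n)R.\tag{45}$$

From $a^{(s+1)}=a^{(s)}-2\lambda\Phi_s^*\mathbf r_s$ we get
$$\|a^{(s+1)}\|^2-\|a^{(s)}\|^2=-4\lambda\langle\mathbf r_s,\mathbf r_s+y\rangle_n+\|a^{(s+1)}-a^{(s)}\|^2.$$
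Sum over $s<t$, and use (5) and $2\langle\mathbf r_s,\mathbf r_s+y\rangle_n\ge\|\mathbf r_s\|_n^2-\|y\|_n^2$. This gives
$$\frac1t\sum_{s<t}\|\mathbf r_s\|_n^2\le\|y\|_n^2+\frac{c'}n.$$

Summing the recursion itself gives
$$\Phi^*y=\frac{a^{(t)}}2+\frac1t\sum_{s<t}\Big(\Phi^*\Phi a^{(s)}+\Phi^*(\Phi_s-\Phi)a^{(s)}+(\Phi_s-\Phi)^*\mathbf r_s\Big).$$
We have $\|a^{(s)}\|\le R$, and $\|\Phi_s-\Phi\|\le C\bar BR$ by (13). The matrix $(\Phi^*\Phi+I)^{-1}$ and its products with $\Phi^*\Phi$ and with $\Phi^*$ have norm at most one. Multiplying the last display by this matrix proves (45).

In the *third step of the proof* we conclude. W.o.p. $\|y\|_n\le C\log n$, and $\bar B$ is at most a power of $\log n$. So (44) and (45) are incompatible. There are $O(\log n)$ runs with $\hat t\le t_{\max}$. By the union bound, all of them are rejected with probability tending to one. The accepted run then has $\hat t>t_{\max}$ and consists of $t_{\max}$ steps. $\square$
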